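# Necessary and sufficient conditions for primal recovery in subgradient methods for Lagrangian duals of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Choi gave sufficient conditions on step lengths and averaging weights under which a convergent dual subgradient method also solves the primal linear program. We replace these by weaker conditions, which need no monotonicity or regularity of the step lengths, and we prove a converse. If the new conditions are violated, then recovery fails for some convergent run on a problem with one variable. This run solves its subproblems exactly if the ratio of each step length to the preceding one is bounded. Otherwise it has vanishing errors of the order of the step length. For feasible problems and vanishing, nonsummable step lengths, convergence of the multipliers need not be assumed. Under these last hypotheses, we also obtain sufficient conditions for deflected methods on equality constrained problems, when the deflection parameters lie in a compact subset of $[0,1)$.

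*Keywords:* Lagrangian relaxation; Linear programming; Subgradient optimization; Primal recovery; Summability methods

## 1. Introduction

Let $X$ be a nonempty polytope and let $A$ be a matrix with $m$ rows. We are concerned with the problem

$$\text{LP:}\quad \text{Minimize }\{cx:\ Ax\le b,\ x\in X\} \tag{1}$$

and its Lagrangian dual

$$\text{LD:}\quad \text{Maximize }\{\theta(\pi):\pi\ge0\},\qquad \theta(\pi)=\min\{cx+\langle\pi,Ax-b\rangle:x\in X\}. \tag{2}$$

The minimization in (2) is the subproblem LS$(\pi)$. Given $\pi_1\ge0$ and step lengths $\lambda_j>0$, the subgradient method selects any solution $\hat x_j$ of LS$(\pi_j)$ and sets

$$g_j=A\hat x_j-b,\qquad \pi_{j+1}=(\pi_j+\lambda_jg_j)^+. \tag{3}$$

The points $\hat x_j$ need not approach the feasible region of LP. One therefore forms averages

$$x_k=\sum_{j=1}^k\mu_j^k\hat x_j,\qquad \mu_j^k\ge0,\qquad\sum_{j=1}^k\mu_j^k=1, \tag{4}$$

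and asks which choices of $\lambda$ and $\mu$ make every accumulation point of $\{x_k\}$ optimal.

Shor [14] used weights proportional to the step lengths, and Larsson and Liu [8] used equal weights with harmonic steps. Sherali and Choi [13, Theorem 2] unified these rules. With $\gamma_{jk}=\mu_j^k/\lambda_j$, they proved that recovery succeeds if $\{\pi_j\}$ converges and

- (i) $\gamma_{1k}\le\dots\le\gamma_{kk}$ for each $k$;
- (ii) $\max_{2\le j\le k}(\gamma_{jk}-\gamma_{j-1,k})\to0$;
- (iii) $\gamma_{1k}\to0$, and $\gamma_{kk}\le\delta$ for some constant $\delta$.

Larsson, Patriksson and Strömberg [9] extended primal averaging to convex programs. Gustavsson, Patriksson and Strömberg [6], whose work is the closest later result, carried the theorem of [13] to that setting and proposed weights that favor recent iterates. Anstreicher and Wolsey [1] examined the role of dual convergence. For constant steps, error bounds are due to Nedić and Ozdaglar [11] and, with a unique multiplier and a locally polyhedral dual, to Supittayapornpong, Huang and Neely [15]. Bolte, Pauwels and Ríos-Zertuche [3] studied the cancellation of subgradients weighted by step lengths, including for nonconvex functions. These results give sufficient conditions. To our knowledge, the full class of successful pairs $(\lambda,\mu)$ has not been identified.

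Section 2 identifies this class for linear programs. The sufficiency statement strictly contains [13, Theorem 2]. The necessity statement concerns the worst case over problems and over subproblem solutions, which, as in [13], need not be vertices. It holds with exact subproblem solutions when $\sup_j\lambda_{j+1}/\lambda_j<\infty$, and for all step lengths when small subproblem errors are admitted. Section 3 applies the sufficiency statement to deflected methods. The proofs depend on polyhedrality, and we make no claim about general convex programs.

The proof in [13] rests on summation by parts. Ours uses an induction on the affine pieces of the dual function, in the spirit of work on the perceptron cycling theorem [2] and on perturbed polyhedral flows [12]. We also use Hoffman's bound [7]: the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.

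## 2. Exact conditions for recovery in pure subgradient methods

A sequence $(\pi_j,\hat x_j)$ with $\pi_1\ge0$ and $\hat x_j\in X$ that satisfies (3) is called a *run*. It is *convergent* if $\{\pi_j\}$ converges, and *exact* if each $\hat x_j$ solves LS$(\pi_j)$. It is *nearly exact* if each $\hat x_j$ is a convex combination of vertices of $X$ that are $\varepsilon_j$-optimal for LS$(\pi_j)$, where $\varepsilon_j\to0$ and $\sup_j\varepsilon_j/\lambda_j<\infty$. Exact runs are nearly exact.

Put $t_1=0$ and $t_{j+1}=t_j+\lambda_j$, and identify step $j$ with the time interval $[t_j,t_{j+1}]$. Set $\mu_j^k=\gamma_{jk}=0$ for $j>k$, and let $\gamma_k(t)=\gamma_{jk}$ on $[t_j,t_{j+1})$. Thus $\gamma_k$ is a probability density. When $t_j\to\infty$, define

$$\Delta_k(p,s)=\int_{t_{p+1}}^{t_{p+1}+s}\bigl(\gamma_k(t)-\gamma_{pk}\bigr)\,dt, \tag{5}$$

$$V_k(C,h)=\sup\sum_{p\in P}|\Delta_k(p,s_p)|\qquad(C\ge1,\ 0<h\le\infty). \tag{6}$$

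The supremum is over finite index sets $P$ and numbers $0<s_p\le\min\{C\lambda_p,h\}$ for which the intervals $[t_{p+1},t_{p+1}+s_p)$ are pairwise disjoint. Each term compares the density on a step with the average density just after it. Our conditions are:

- **(C1)** $\sum_j\lambda_j=\infty$;
- **(C2)** $\lim_k\mu_j^k=0$ for each $j$;
- **(C3)** $\lim_{h\downarrow0}\limsup_kV_k(C,h)=0$ for each $C\ge1$.

Under (C1) and (C2), $\Delta_k(p,s)\to0$ for fixed $p$, uniformly for bounded $s$. If in addition $\lambda_j\to0$, then (C3) simply says that $V_k(C,\infty)\to0$ for each $C$.

**Theorem 1.** *Let step lengths $\lambda_j>0$ and weights as in (4) be given.*

*(a) Suppose that (C1)–(C3) hold. Then, for every problem (1) and every nearly exact run with $\pi_j\to\bar\pi$, the limit $\bar\pi$ solves LD and every accumulation point of $\{x_k\}$ solves LP.*

*(b) Suppose that one of (C1)–(C3) fails. Then there are a feasible problem (1), with one variable and $m=1$, and a convergent nearly exact run for which $\{x_k\}$ has a nonoptimal accumulation point.*

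*(c) If $\sup_j\lambda_{j+1}/\lambda_j<\infty$, the run in (b) can be chosen to be exact.*

Part (a) involves only the realized sequences, so it also covers steps and weights that are chosen adaptively.

The proof requires five lemmas. The first absorbs the projection in (3) into the dual function. Fix $M_0\ge1$ with $\|Ax-b\|_\infty\le M_0$ on $X$. A *piece* is a function

$$\ell(\pi)=cx+\langle\pi,Ax-b+M_0\sigma\rangle,\qquad x\text{ a vertex of }X,\quad\sigma\in\{0,1\}^m.$$

Let $\varphi$ be the minimum of all pieces, and let $\Gamma\ge1$ bound the Euclidean norms of their gradients. Then $\varphi(\pi)=\theta(\pi)-M_0\sum_i\pi_i^-\le\theta(\pi^+)$, and $\varphi=\theta$ on the nonnegative orthant.

**Lemma 1.** *In a nearly exact run, $v_j=(\pi_{j+1}-\pi_j)/\lambda_j$ is a convex combination of gradients of pieces $\ell$ that satisfy*

$$\ell(\pi_j)\le\varphi(\pi_j)+\varepsilon_j+M_0\sqrt m\,\|\pi_{j+1}-\pi_j\|. \tag{7}$$

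**Proof.** By (3), $v_j-g_j$ lies in $[0,M_0]^m$ and vanishes in the coordinates where $\pi_{j+1}$ is positive. It is therefore a convex combination of vectors $M_0\sigma$ with $\langle\sigma,\pi_{j+1}\rangle=0$. For these, $\langle\sigma,\pi_j\rangle\le\sqrt m\|\pi_{j+1}-\pi_j\|$. Combine them with the vertices that represent $\hat x_j$. □

We say that these pieces are *used* at step $j$.

Lemmas 2–5 concern arbitrary steps satisfying (C1) and a single sequence of weights $\mu_j\ge0$, only finitely many of which are nonzero. We drop the index $k$, and let $\nu$ be the measure with density $\gamma_j=\mu_j/\lambda_j$ on step $j$. For an interval $J$ of length $|J|$ and a number $\gamma\ge0$, put

$$D(J,\gamma)=\sup\bigl\{\,\bigl|\nu(I)-\gamma|I|\bigr|:\ I\subseteq J\text{ an interval}\bigr\}.$$

For $0<\eta<1$, the *shadow* of step $p$ is $H_p=[t_p,t_p+\lambda_p/\eta]$. The step is *good* if $D(H_p,\gamma_p)\le\eta\mu_p$, and *bad* otherwise. Let $B_\eta$ be the union of the shadows of the bad steps. This set grows as $\eta$ decreases.

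**Lemma 2.** $\nu(B_\eta)\le6\eta^{-2}V(1/\eta,\infty)$.

**Proof.** Let $D_p$ be the maximum of $|\Delta(p,s)|$ over $s\ge0$ with $t_{p+1}+s\in H_p$. Since $D(H_p,\gamma_p)\le2D_p$, a bad step has $\mu_p<2D_p/\eta$. Hence

$$\nu(H_p)\le\mu_p/\eta+D_p\le3D_p/\eta^2.$$

There are finitely many bad steps. Take a minimal subfamily of their shadows with union $B_\eta$, and order it from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. Apply (6) to each half. □

A *segment* is a union of finitely many consecutive steps, and $j\in J$ means that step $j$ belongs to the segment $J$. Fix $E\ge0$, and let $S$ be a finite nonempty subset of the unit ball of a Euclidean space. An *$S$-path* on $J$ is a continuous function $u$, affine on each step, whose values $u_j=u(t_j)$ satisfy, for $j\in J$,

$$u_{j+1}=u_j+\lambda_jv_j,\quad v_j\in\operatorname{conv}S_j,\quad S_j=\Bigl\{a\in S:\langle a,u_j\rangle\le\min_{a'\in S}\langle a',u_j\rangle+E\lambda_j\Bigr\}. \tag{8}$$

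Such a path is 1-Lipschitz. Write

$$R(J,\gamma)=\sum_{j\in J}(\mu_j-\gamma\lambda_j)v_j.$$

We call $S$ *tame* if, for each $\varepsilon>0$, there are $N$ and $\eta$ such that

$$\|R(J,\gamma)\|\le\varepsilon\gamma|J|+ND(J,\gamma)+N\nu(J\cap B_\eta) \tag{9}$$

for all steps, weights, segments, $S$-paths and $\gamma\ge0$. The constants in Lemmas 3 and 4 are uniform in the same sense. We call $S$ *full* if it has at least two elements and their differences span the space.

**Lemma 3.** *Let $S$ be full, with all its nonempty proper subsets tame. For any $\varepsilon,\rho>0$, there are $N$ and $\eta$ such that (9) holds for every $S$-path that satisfies $\|u_j\|\ge\rho|t_j-\tau|$ for some real $\tau$ and all $j\in J$.*

**Proof.** Write $D=D(J,\gamma)$. A single step contributes at most $D$ to $\|R(J,\gamma)\|$, and a segment $I\subseteq J$ contributes at most $2\gamma|I|+D$. Hence the steps with $|t_j-\tau|<\varepsilon|J|$ contribute at most $4\varepsilon\gamma|J|+2D$. The other steps form at most two segments, on which $\|u_j\|\ge\rho\varepsilon|J|$.

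Since $S$ is full, there is $\kappa>0$ with $\max_{a,a'\in S}\langle a-a',u\rangle\ge\kappa\|u\|$ for all $u$. Put $h=\kappa\rho\varepsilon|J|/(E+3)$. Cut the two segments greedily into at most $2|J|/h+2$ segments, each of which is a single step or has length at most $h$. This bound on their number does not depend on $J$.

On a segment of length at most $h$ that starts at $t_p$, choose $a,a'$ with $\langle a-a',u_p\rangle\ge(E+3)h$. Then $\langle a-a',u_j\rangle\ge(E+1)h>E\lambda_j$ throughout the segment, so $a\notin S_j$. Thus $u$ is an $(S\setminus\{a\})$-path there, and (9) applies to it. Summing all contributions gives (9) on $J$ with $5\varepsilon$ in place of $\varepsilon$. □

In particular, Lemma 3 applies when $\|u_j\|\ge\rho|J|$ for all $j\in J$. The next lemma deals with paths that may return to the origin arbitrarily often.

**Lemma 4.** *Let $S$ be as in Lemma 3, with $0\in\operatorname{conv}S$. For each $\varepsilon>0$, there are $N$ and $\eta$ such that every $S$-path on a segment $J=[\alpha,\beta]$ satisfies*

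$$\Bigl\|\sum_{j\in J}\mu_jv_j\Bigr\|\le\varepsilon\nu(J)+N\nu\bigl(J\cap(B_\eta\cup Z_N)\bigr), \tag{10}$$

*where $Z_N=[\alpha,\alpha+N\|u(\alpha)\|]\cup[\beta-N\|u(\beta)\|,\beta]$.*

**Proof.** Assume that $\nu(J)>0$. Call a quantity *negligible* if, for every $\varepsilon>0$, it is bounded above by the right side of (10), for some $N$ and $\eta$ depending only on $S,E,\varepsilon$. The sum of two negligible quantities is negligible.

*Step 1: decomposition into cycles.* Let

$$Y=\{y:\langle a,y\rangle\ge0\text{ for all }a\in S\},\qquad r(t)=\operatorname{dist}(u(t),Y)\le\|u(t)\|,$$

and write $r_j=r(t_j)$. Since $0\in\operatorname{conv}S$, Hoffman's bound gives $\kappa\in(0,1]$, depending only on $S$, such that $\min_{a\in S}\langle a,u_j\rangle\le-\kappa r_j$. With $K=(2E+1)/\kappa$, (8) yields

$$\|u_{j+1}-y\|^2\le\|u_j-y\|^2-2\kappa\lambda_jr_j+\kappa K\lambda_j^2\qquad(y\in Y). \tag{11}$$

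Call step $j$ *long* if $r_j\le K\lambda_j$, and *short* otherwise. A short step does not increase the distance to any point of $Y$. It also satisfies $r_{j+1}^2\le r_j^2-\kappa\lambda_jr_j$, which gives the standard drift inequality (compare [15, Lemma 3])

$$r_{j+1}\le r_j-\kappa\lambda_j/2. \tag{12}$$

The steps before the first long step, or all steps if none is long, therefore have total length at most $2\|u(\alpha)\|/\kappa$. Their weight is negligible. Divide the remaining steps into *cycles* $J_i=[s_i,s_{i+1}]$, $i=1,\dots,n$, each consisting of a long step and the short steps that follow it.

Let $l_i$, $\xi_i$ and $\omega_i=\xi_il_i$ be the length, density and weight of the long step of $J_i$. A cycle inherits the shadow of its long step, and is good or bad with it. At the end of the long step, $r\le(K+1)l_i$. Hence (12) gives, with $K_1=3(K+1)/\kappa$,

$$\max\{|J_i|,\,r(s_i),\,r(s_{i+1})\}\le K_1l_i,\qquad\xi_i|J_i|\le K_1\nu(J_i). \tag{13}$$

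On the short steps of $J_i$, (12) gives $\|u_j\|\ge(\kappa/2)(s_{i+1}-t_j)$, so Lemma 3 applies to them. The long step contributes zero to $R(J_i,\xi_i)$. For small $\eta$, each cycle lies in its shadow, and a good cycle therefore satisfies

$$\|R(J_i,\xi_i)\|\le(\varepsilon K_1+N\eta)\nu(J_i)+N\nu(J_i\cap B_\eta).$$

Here $N$ stays fixed as $\eta$ decreases. A bad cycle lies in $B_\eta$ and has $\|R(J_i,\xi_i)\|\le(1+K_1)\nu(J_i)$. It follows that $\sum_i\|R(J_i,\xi_i)\|$ is negligible.

Put $e=\nu(J)^{-1}\sum_{j\in J}\mu_jv_j\in\operatorname{conv}S$ and $y_i=\langle e,u(s_i)\rangle$. Then $y_i^-\le r(s_i)$ and $|y_{i+1}-y_i|\le|J_i|$. By the preceding estimates,

$$\nu(J)\|e\|^2=\sum_{j\in J}\mu_j\langle e,v_j\rangle=\sum_{i=1}^n\xi_i(y_{i+1}-y_i)+\text{a negligible quantity}.$$

Since $\|e\|\le\varepsilon+\|e\|^2/\varepsilon$, it suffices to prove that the last sum is negligible. We split $y_i=y_i^+-y_i^-$.

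*Step 2: the negative parts.* Summation by parts and (13) give

$$\sum_i\xi_i(y_i^--y_{i+1}^-)\le\xi_1r(s_1)+K_1\sum_{i<n}|\xi_{i+1}-\xi_i|\min\{l_i,l_{i+1}\}.$$

We have $r(s_1)\le K_1\min\{l_1,\|u(\alpha)\|\}$. The first term is thus at most $K_1\nu(J\cap Z_N)$ once $N\ge1+2/\kappa$.

Let $I_i$ be the interval of length $\min\{l_i,l_{i+1}\}$ that starts at $s_{i+1}$. These intervals do not overlap, and $I_i$ lies in the shadow of $J_i$ if $1/\eta\ge K_1+1$. If $J_i$ is good, the $i$th summand is at most $\eta\omega_i$. If $J_i$ is bad, it is at most $\nu(J_i)+\nu(I_i)$, and both intervals lie in $B_\eta$. The sum is therefore at most $\eta\nu(J)+2\nu(J\cap B_\eta)$, and so it is negligible.

*Step 3: grouping the positive parts.* Write $z_i=y_i^+$ and $F_i=\xi_i(z_{i+1}-z_i)$, so that $|F_i|\le K_1\nu(J_i)$. Fix $\varepsilon\in(0,1)$. We group the cycles by a stopping rule of the kind used in F. Riesz's rising sun lemma. A group that starts with cycle $i$ ends with the first cycle $q\ge i$ for which

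$$z_{q+1}-z_i\le\varepsilon(s_{q+1}-s_i).$$

The next group starts with cycle $q+1$. If a final group starting with cycle $i$ is left unfinished, then $\varepsilon(\beta-s_i)<z_{n+1}\le\|u(\beta)\|$. That group lies in $Z_N$ for $N\ge1/\varepsilon$, and it contributes at most $K_1\nu(J\cap Z_N)$.

Consider a finished group, occupying a segment $G$. Renumber its cycles $1,\dots,f$, shift time so that $s_1=0$, and put $T=|G|$. Then

$$z_i>z_1+\varepsilon s_i\quad(2\le i\le f),\qquad z_{f+1}\le z_1+\varepsilon T. \tag{14}$$

Fix $2\le i\le f$, put $l=\max_{q<i}l_q$, and let $y$ be the point of $Y$ nearest to $u(s_1)$. Then $\|u(s_1)-y\|^2\le K^2l_1^2\le K^2ls_i$. Summing (11), we obtain

$$\|u(s_i)-y\|^2\le K^2ls_i+\kappa K\sum_{q<i}l_q^2\le2K^2ls_i.$$

Thus $\varepsilon s_i<\|u(s_i)-u(s_1)\|\le3K\sqrt{ls_i}$. With $K_2=9K^2/\varepsilon^2$, this gives

$$s_i\le K_2\max_{q<i}l_q\qquad(2\le i\le f). \tag{15}$$

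Choose $L\ge K_1+K_2$ with $2K_1K_2(K_2+1)\le\varepsilon(L-1)$, and require $\eta\le1/(2L)$. By (13) and (15), $T\le(K_1+K_2)\max_il_i$. There is consequently a first index $p$ with $l_p\ge T/(2L)$, and (15) shows that $s_p\le T/2$.

*Step 4: the cycles before $p$.* Let $Q=\{q<p:s_{q+1}\le K_2l_q\}$. By (15), applied to $i+1$, each cycle $J_i$ with $i<p$ lies in $[s_q,K_2l_q]$ for some $q\in Q$. This interval lies in $B_\eta$ if $J_q$ is bad, and it has measure at most $(K_2+1)\omega_q$ if $J_q$ is good.

For good $q\in Q$, the interval $[Ll_q,2Ll_q]$ lies both in $G$ and in the shadow of $J_q$. Its measure is therefore at least $(L-1)\omega_q$. A point $t$ lies in at most $2K_2$ of these intervals, because the corresponding long steps have length at least $t/(2L)$, do not overlap, and lie in $[0,K_2t/L]$. Hence the good $q\in Q$ have $\sum\omega_q\le2K_2\nu(G)/(L-1)$. By the choice of $L$,

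$$\sum_{i<p}F_i\le\varepsilon\nu(G)+K_1\nu(G\cap B_\eta). \tag{16}$$

*Step 5: the cycles from $p$ onward.* The segment $G'=[s_p,T]$ lies in the shadow of $J_p$. If $J_p$ is bad, then $\sum_{i\ge p}F_i\le K_1\nu(G\cap B_\eta)$.

Suppose that $J_p$ is good, and put $\gamma=\xi_p$. Then $D(G',\gamma)\le\eta\nu(G)$. As $|G'|\ge T/2$, it follows that $\gamma T\le4\nu(G)$. Write

$$\sum_{i=p}^fF_i=\gamma(z_{f+1}-z_p)+\sum_{i=p}^f(\xi_i-\gamma)(z_{i+1}-z_i). \tag{17}$$

By (14), the first term is at most $\varepsilon\gamma T\le4\varepsilon\nu(G)$. Each term of the last sum is at most

$$K_1l_i|\xi_i-\gamma|\le K_1D(G',\gamma)\le K_1\eta\nu(G).$$

Put $\rho=\varepsilon/(4L)$. We use this termwise bound for $i=p$, for $i=f$, and for the cycles with $|J_i|>\rho T$. There are at most $2+1/\rho$ such terms.

The remaining cycles form at most $1+1/\rho$ segments $I$. Each of these cycles has $p<i<f$, so (14) gives $z_i,z_{i+1}>\varepsilon l_p\ge2\rho T$. Thus $z=y$ at its two ends, and $\|u\|\ge\rho T$ throughout it. The terms of (17) that belong to $I$ add up to

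$$\Bigl\langle e,\ R(I,\gamma)-\sum_{J_i\subseteq I}R(J_i,\xi_i)\Bigr\rangle.$$

Lemma 3 applies on each $I$, with a constant $N'$ depending only on $S,E,\varepsilon$. For small $\eta$, it gives

$$\sum_I\|R(I,\gamma)\|\le4\varepsilon\nu(G)+(1+1/\rho)N'\eta\nu(G)+N'\nu(G\cap B_\eta).$$

Require also that $(2+1/\rho)(K_1+N')\eta\le\varepsilon$. Together with (16), we obtain, whether $J_p$ is good or bad,

$$\sum_{i=1}^fF_i\le10\varepsilon\nu(G)+(2K_1+N')\nu(G\cap B_\eta)+\sum_{i=1}^f\|R(J_i,\xi_i)\|.$$

Sum over the groups and use Step 1 for the last term. This shows that the sum of all the $F_i$ is negligible. □

**Lemma 5.** *Every finite nonempty subset $S$ of the unit ball is tame.*

**Proof.** We use induction on the cardinality of $S$, in all Euclidean spaces at once. For a singleton, $\|R(J,\gamma)\|\le D(J,\gamma)$.

For larger $S$, project orthogonally onto the span of the differences of its elements. This preserves (8) and the cardinality of $S$. It removes the same vector from every $v_j$, so it changes $R(J,\gamma)$ by at most $D(J,\gamma)$ in norm. We may therefore assume that $S$ is full.

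If $0\notin\operatorname{conv}S$, there are a unit vector $e$ and $\rho>0$ with $\langle e,a\rangle\ge\rho$ on $S$. Then $\langle e,u(t)\rangle$ increases at rate at least $\rho$. If $\tau$ minimizes its absolute value on $J$, then $\|u(t)\|\ge\rho|t-\tau|$, and Lemma 3 applies.

If $0\in\operatorname{conv}S$, let $0<\varepsilon<1$, take $N\ge1$ and $\eta$ from Lemma 4, and put $\rho=\varepsilon/N^2$. If $\|u_j\|>\rho|J|$ at all points $t_j$ of $J$, use Lemma 3. Otherwise, let $J'=[\alpha',\beta']$ extend from the first to the last such point at which $\|u_j\|\le\rho|J|$. The rest of $J$ consists of at most one single step and two segments covered by Lemma 3. On $J'$, we have

$$R(J',\gamma)=\sum_{j\in J'}\mu_jv_j-\gamma\bigl(u(\beta')-u(\alpha')\bigr).$$

Apply (10) on $J'$, where each interval of $Z_N$ has length at most $N\rho|J|$. Since $\nu(I)\le\gamma|I|+D(J,\gamma)$ for intervals $I\subseteq J$, we get

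$$\|R(J',\gamma)\|\le5\varepsilon\gamma|J|+(2N+1)D(J,\gamma)+N\nu(J\cap B_\eta).$$

Adding the contributions and rescaling $\varepsilon$ proves (9). □

**Proof of Theorem 1(a).** Let $v_j$ be as in Lemma 1. The main task is to show that

$$\sum_j\mu_j^kv_j\to0. \tag{18}$$

Put $\delta_j=\varepsilon_j+\|\pi_{j+1}-\pi_j\|+1/j$, so that $\delta_j\to0$. By (7), there is a constant $E_0$ such that the pieces used at step $j$ exceed $\varphi$ by at most $E_0\min\{\lambda_j,\delta_j\}$ on the whole line segment from $\pi_j$ to $\pi_{j+1}$.

Since the $\lambda_j$ need not tend to zero, we refine the time axis. If $\lambda_j>\delta_j$, divide step $j$ into $\lfloor\lambda_j/\delta_j\rfloor$ equal parts, which share its weight equally. The steps arising from step $j$ have lengths between $\min\{\lambda_j,\delta_j\}$ and $2\delta_j$. The sum in (18) is unchanged, and so is the measure $\nu_k$ with density $\gamma_k$.

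Let $V'_k$ denote (6) for the refined steps. A term of $V'_k(C,\infty)$ attached to a part of the old step $p$ vanishes unless its interval extends beyond $t_{p+1}$. In that case it equals $\Delta_k(p,s)$ for some $s\le C\min\{\lambda_p,2\delta_p\}$, and its interval contains $[t_{p+1},t_{p+1}+s)$. For any $h>0$, only finitely many $p$ have $2C\delta_p>h$, and their terms tend to zero. Hence

$$\limsup_kV'_k(C,\infty)\le\limsup_kV_k(C,h).$$

By (C3) and Lemma 2, the sets $B_\eta^k$ defined by the refined steps and the $k$th weights satisfy $\nu_k(B_\eta^k)\to0$ for each $\eta$.

Let $\pi(t)$ interpolate the multipliers linearly, and put

$$S=\{\nabla\ell/\Gamma:\ell(\bar\pi)=\varphi(\bar\pi)\},\qquad u(t)=(\pi(t)-\bar\pi)/\Gamma.$$

From some time $\alpha=t_{j_0}$ onward, only pieces with $\ell(\bar\pi)=\varphi(\bar\pi)$ are used. These pieces agree at $\bar\pi$, so from then on $u$ is an $S$-path for the refined steps, with $E=E_0/\Gamma^2$. Since $u$ is bounded and (C1) holds, its mean velocities over $[\alpha,t]$ tend to zero. Thus $0\in\operatorname{conv}S$.

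If $S=\{0\}$, then (18) follows from (C2). Otherwise, project $u$ onto the span of $S$, in which $S$ is full. By Lemma 5, Lemma 4 applies on every segment $[\alpha,\beta]$. For each $k$, take $\beta$ so large that $\beta-N\|u(\beta)\|\ge t_{k+1}$. Then

$$\Gamma^{-1}\Bigl\|\sum_j\mu_j^kv_j\Bigr\|\le\varepsilon+N\nu_k(B_\eta^k)+(N+1)\,\nu_k\bigl([0,\alpha+N\|u(\alpha)\|]\bigr).$$

The last two terms tend to zero, and $\varepsilon$ is arbitrary. This proves (18).

Let $\bar x\in X$ be an accumulation point of $\{x_k\}$. We have $g_j\le v_j$, with equality for large $j$ in every coordinate where $\bar\pi$ is positive. By (18) and (C2), $A\bar x\le b$ and $\langle\bar\pi,A\bar x-b\rangle=0$. Moreover, $c\hat x_j+\langle\bar\pi,g_j\rangle\to\theta(\bar\pi)$, because $\varepsilon_j\to0$ and $\pi_j\to\bar\pi$. Averaging and using (C2), we obtain $c\bar x=\theta(\bar\pi)$. By weak duality, $\bar x$ and $\bar\pi$ are optimal. □

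**Proof of Theorem 1(b) and (c).** For a suitable $M\ge1$, consider

$$\text{Minimize }\{-x:\ x\le0,\ x\in X=[-1,M]\}.$$

Its only solution is $x=0$. The subproblem minimizes $(\pi-1)x$, so its solution is $-1$ when $\pi>1$, while every point of $X$ solves it when $\pi=1$. Our runs will stay in $[1,\infty)$, where $\pi_{j+1}=\pi_j+\lambda_j\hat x_j$. It suffices to arrange that $x_k\not\to0$.

If (C1) fails, start at $\pi_1=2+\sum_j\lambda_j$. Then $x_k=-1$ for all $k$. If (C2) fails for the index $j$, start at $\pi_1=1+t_{j+1}$, and take $\hat x_i=-1$ for $i\le j$ and $\hat x_i=0$ afterward. Then $x_k\le-\mu_j^k$. Both runs are exact and convergent.

Now suppose that (C1) and (C2) hold and (C3) fails. There are $C\ge1$ and $\chi>0$ such that $\limsup_kV_k(C,h)>\chi$ for every $h>0$. The terms attached to finitely many fixed indices tend to zero. Hence the following holds with $M=C$:

> $(*)$ For all $p_0$ and $h'>0$, there are infinitely many $k$ for which some family as in (6) has all $p>p_0$, all $s_p\le\min\{M\lambda_p,h'\}$, and $\sum_p|\Delta_k(p,s_p)|>\chi/2$.

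If $\lambda_{j+1}\le K\lambda_j$ for all $j$, where $K\ge1$, we claim that $(*)$ holds with $M=(K+1)C$ and with each interval ending at the end of a step. Start with a family for $V_k(C,h)$, where $h<1$ is small, whose terms have $p>p_0$ and sum to more than $3\chi/4$. A term with $\lambda_{p+1}>\sqrt h$ is at most

$$h(\gamma_{pk}+\gamma_{p+1,k})\le K\sqrt h\,(\mu_p^k+\mu_{p+1}^k).$$

Deleting all such terms loses at most $2K\sqrt h$.

For any other term, let $q$ satisfy $t_q<t_{p+1}+s_p\le t_{q+1}$. The integral (5) is affine in its upper limit on $[t_q,t_{q+1}]$. We can therefore move that limit to $t_q$ or to $t_{q+1}$ without decreasing the absolute value. Disjointness is preserved because all the intervals begin at ends of steps, and empty intervals are discarded. If $q=p+1$, the new length is at most $\min\{K\lambda_p,\sqrt h\}$. If $q>p+1$, then $\lambda_q\le K\lambda_{q-1}\le Ks_p$, and the new length is at most $(K+1)s_p$. For small $h$, this proves the claim.

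To a pair $(p,s_p)$ from $(*)$, with $t_q<t_{p+1}+s_p\le t_{q+1}$, associate the following *excursion* from $\pi_p=1$:

$$\hat x_p=s_p/\lambda_p,\qquad\hat x_j=-1\quad(p<j<q),\qquad\hat x_q=-(\pi_q-1)/\lambda_q.$$

It stays in $[1,1+s_p]$, returns to $\pi_{q+1}=1$, and contributes exactly $-\Delta_k(p,s_p)$ to $x_k$. All its choices are exact, except possibly the last. At step $q$, both vertices of $X$ are optimal to within $(M+1)\min\{\lambda_q,s_p\}$. If the interval ends at $t_{q+1}$, then $\hat x_q=-1$ and the last choice is exact as well.

In a family from $(*)$, keep either the odd-numbered or the even-numbered intervals, so that the excursions use disjoint sets of steps. Then keep only the terms of one sign. These choices can be made so that $|\sum_p\Delta_k(p,s_p)|>\chi/8$.

Construct the run in stages. At stage $n$, take $h'=1/n$, and take $p_0$ beyond $k_{n-1}$ and beyond all steps used earlier, where $k_0=0$. Choose $k_n>p_0$ from $(*)$ so large that $M\sum_{j\le p_0}\mu_j^{k_n}<\chi/16$. Start at $\pi_1=1$, perform the retained excursions of every stage, and put $\hat x_j=0$ at all other steps.

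Later stages have zero weight in $x_{k_n}$, so $|x_{k_n}|>\chi/16$. The run converges to $1$ and is nearly exact. Under the hypothesis of (c), it is exact. □

The usual way to ensure dual convergence is to add square summability to the divergent series rule. For linear programs this is unnecessary.

**Theorem 2.** *Suppose that LP is feasible, $\lambda_j\to0$ and $\sum_j\lambda_j=\infty$. Then the multipliers of every nearly exact run converge to a solution of LD.*

**Proof.** The polyhedral function $\varphi$ is bounded above, so it attains its maximum $\varphi^*$ on a polyhedron $\Pi$. Let $r_j=\operatorname{dist}(\pi_j,\Pi)$. Hoffman's bound gives $\varphi^*-\varphi(\pi_j)\ge\kappa r_j$ for some $\kappa\in(0,1]$. By (7), used pieces satisfy $\ell(\pi_j)\le\varphi(\pi_j)+E_0\lambda_j$ for a constant $E_0$. Hence

$$r_{j+1}^2\le r_j^2-2\kappa\lambda_jr_j+(2E_0+\Gamma^2)\lambda_j^2.$$

Put $K=(2E_0+\Gamma^2)/\kappa$. If $r_j>K\lambda_j$, then (12) holds. Otherwise $r_{j+1}\le(K+\Gamma)\lambda_j$. The second case occurs infinitely often because $\sum_j\lambda_j=\infty$, and so $r_j\to0$.

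Take $\pi^\circ$ in the relative interior of $\Pi$. Let $P$ be the orthogonal projection onto the span of $\Pi-\pi^\circ$, and put $y_j=P(\pi_j-\pi^\circ)$. Then $\|\pi_j-\pi^\circ-y_j\|\le r_j$.

A piece with $\ell(\pi^\circ)=\varphi^*$ is constant on $\Pi$, so it has $P\nabla\ell=0$. All other pieces have $\ell(\pi^\circ)\ge\varphi^*+\rho$ for some fixed $\rho>0$. If one of these is used at a sufficiently late step $j$, then

$$\langle\nabla\ell,y_j\rangle\le E_0\lambda_j-\rho+\Gamma r_j\le-\rho/2.$$

Let $\alpha_j$ be the total coefficient of such pieces in $v_j$. Then $\|y_{j+1}-y_j\|\le\Gamma\lambda_j\alpha_j$ and, for large $j$,

$$\|y_{j+1}\|^2\le\|y_j\|^2-\rho\lambda_j\alpha_j+\Gamma^2\lambda_j^2\alpha_j^2\le\|y_j\|^2-\rho\lambda_j\alpha_j/2.$$

Thus $\sum_j\lambda_j\alpha_j<\infty$, and $\{y_j\}$ converges. Consequently $\{\pi_j\}$ converges to a nonnegative point of $\Pi$, which solves LD. □

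**Corollary 1 (Sherali and Choi's conditions).** *Conditions (i)–(iii) imply (C1)–(C3). More generally, under (C1), condition (C3) holds whenever $W=\sup_k\sum_j|\gamma_{j+1,k}-\gamma_{jk}|$ is finite.*

**Proof.** Each term of (6) is at most $h$ times the sum of the absolute jumps of $\gamma_k$ in its interval. Hence $V_k(C,h)\le hW$.

Under (i)–(iii), $W\le2\delta$ and $\gamma_{jk}\to0$ for fixed $j$, which gives (C2). Letting $k\to\infty$ in

$$1\le\sum_{j\le p}\mu_j^k+\delta\sum_{j>p}\lambda_j$$

shows that every tail of $\sum_j\lambda_j$ is at least $1/\delta$. This gives (C1). □

For many common step lengths, the criterion takes a simpler form.

**Corollary 2.** *Let $\vartheta_j>0$ satisfy $\vartheta_j\to0$, $\sum_j\vartheta_j=\infty$ and $\vartheta_{j+1}/\vartheta_j\to1$. Suppose that $\lambda_j/\vartheta_j$ lies between two positive constants. Then all accumulation points of $\{x_k\}$ are optimal, for every exact run on every feasible problem (1), if and only if (C2) holds and*

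$$U_k=\sum_{j\ge1}\lambda_{j+1}|\gamma_{j+1,k}-\gamma_{jk}|\to0.$$

*If $\lambda_j=\vartheta_j$, these two conditions together are equivalent to*

$$\sum_{j\ge1}|\mu_{j+1}^k-\mu_j^k|\to0. \tag{19}$$

**Proof.** The ratios $\lambda_{j+1}/\lambda_j$ lie in $[1/K,K]$ for some $K\ge1$. By Theorems 1 and 2, it suffices to compare $U_k$ with $V_k(C,\infty)$. Taking $s_p=\lambda_{p+1}$ gives $U_k\le V_k(K,\infty)$.

Conversely, given $C$, the hypotheses provide an integer $n$ such that $\lambda_{p+1}+\dots+\lambda_{p+n}\ge C\lambda_p$ for all $p$. Also, $\lambda_p\le K^n\lambda_{p+i}$ for $1\le i\le n$. Bounding each term of (6) by the jumps in its interval gives $V_k(C,\infty)\le CK^nU_k$.

For the last assertion, (19) implies (C2), because the sum in (19) is at least $\max_j\mu_j^k$. Furthermore,

$$\lambda_{j+1}(\gamma_{j+1,k}-\gamma_{jk})=\mu_{j+1}^k-\mu_j^k-(\lambda_{j+1}/\lambda_j-1)\mu_j^k,$$

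and $\sum_j|\lambda_{j+1}/\lambda_j-1|\mu_j^k\to0$ under (C2). □

**Remark 1.** Condition (19) is Lorentz's condition for a strongly regular summation method [10]. Unlike (i)–(iii), it does not involve the step lengths. It is no longer sufficient when the steps are irregular. For $\lambda_j=(2+(-1)^j)/\sqrt j$, the equal weights $\mu_j^k=1/k$ satisfy (19), but $U_k\to4/3$. Recovery therefore fails for some exact run.

**Remark 2.** For general steps, cancellation inside the integral (5) matters. Let epoch $n$ consist of one step of length $1/n$, followed by $2n$ blocks, each made of $n$ steps of length $1/(2n^3)$. Assign density $1$ to the first step, and densities $2$ and $0$ alternately to the blocks. Obtain $\gamma_k$ by truncating after step $k$ and dividing by the total mass $\Lambda_k$, which tends to infinity.

Consider the terms of $V_k(C,\infty)$ before this division. At most one interval contains the truncation point, and its term is at most $2C$. Apart from it, the term attached to the first step of epoch $n$ is at most $1/(2n^2)$. For $n>C$, at most $2n$ other terms of that epoch are nonzero, and each is at most $C/n^3$. Thus $V_k(C,\infty)=O(1/\Lambda_k)$, and Theorem 1(a) applies.

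Nevertheless, the total variation of $\gamma_k$ is unbounded. Moreover, if absolute values were taken inside (5), the terms attached to the first steps, with $s_p=\lambda_p$, would have a sum tending to $1/2$.

## 3. Sufficient conditions for recovery in deflected subgradient methods

As in [13, Section 3], we now take the constraints of LP to be $Ax=b$, so that the multipliers are free. Theorems 1(a) and 2 remain valid for the update $\pi_{j+1}=\pi_j+\lambda_jg_j$. Their proofs apply with only the pieces having $\sigma=0$, so that $\varphi=\theta$ and $v_j=g_j$.

A deflected method selects a solution $\hat x_k$ of LS$(\pi_k)$ and sets

$$d_k=g_k+\psi_kd_{k-1},\qquad\pi_{k+1}=\pi_k+\lambda_kd_k,\qquad d_0=0. \tag{20}$$

A general convergence analysis of deflected methods is given by d'Antonio and Frangioni [4]. We assume that

$$0\le\psi_k\le\psi<1,\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty. \tag{21}$$

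The total multiple of $g_k$ that is eventually added to the multipliers is

$$w_k=\lambda_k+\sum_{i>k}\lambda_i\psi_{k+1}\cdots\psi_i.$$

The next lemma adapts a change of variables that is standard for the heavy ball method (see, for example, [5]).

**Lemma 6.** *Under (21), $w_k\to0$ and $\sum_kw_k=\infty$. The points $\tilde\pi_k=\pi_k+\psi_kw_kd_{k-1}$ satisfy $\tilde\pi_k-\pi_k\to0$, and $(\tilde\pi_k,\hat x_k)$ is a nearly exact run of the pure method with step lengths $w_k$.*

**Proof.** The first assertion follows from $\lambda_k\le w_k\le\sup_{i\ge k}\lambda_i/(1-\psi)$. Since $w_k=\lambda_k+\psi_{k+1}w_{k+1}$, we have

$$\tilde\pi_{k+1}=\pi_k+w_kd_k=\tilde\pi_k+w_kg_k.$$

Also, $\|d_k\|\le\Gamma/(1-\psi)$, so $\|\tilde\pi_k-\pi_k\|\le\Gamma w_k/(1-\psi)$. Every vertex that solves LS$(\pi_k)$ is therefore optimal for LS$(\tilde\pi_k)$ to within $2\Gamma^2w_k/(1-\psi)$. □

**Theorem 3.** *Let the equality constrained problem LP be feasible, and let (20) and (21) hold. Then $\{\pi_k\}$ converges to a dual optimal solution. If (C2) and (C3) hold with $w_k$ in place of $\lambda_k$, then every accumulation point of $\{x_k\}$ solves LP. In particular, this is so if $\{\psi_k\}$ converges, $\lambda_{k+1}/\lambda_k\to1$, and the weights satisfy (19).*

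**Proof.** Apply Theorems 2 and 1(a) to the run of Lemma 6. Under the last set of hypotheses, dominated convergence gives $w_k/\lambda_k\to1/(1-\lim_i\psi_i)$. Hence $w_{k+1}/w_k\to1$, and the proof of Corollary 2 shows that (19) implies (C2) and (C3) for the steps $w_k$. □

**Remark 3.** Theorem 3 of [13] assumes dual convergence, the relation $\psi_j\mu_j^k=\mu_{j-1}^k$, and boundedness of $\mu_k^k/\lambda_k$. Under (21), that relation forces $\mu_k^k\ge1-\psi$, so the boundedness assumption fails. The two theorems thus cover different parameter ranges.

**Remark 4.** Sherali and Choi [13, Remark 4] ask whether the choices $\psi_k=1$ or $\psi_k=\lambda_{k-1}/\lambda_k$ yield dual convergence with their divergent series step lengths. Without further assumptions, they do not. Take $X=[0,1]$, $c=0$, the constraint $x=0$, and $\pi_1<0$. Then $g_1=1$ and $g_k\ge0$ for all $k$. The first choice gives $d_k\ge1$, and the second gives $\lambda_kd_k\ge\lambda_1$. In both cases $\pi_k\to\infty$. In particular, $\psi<1$ cannot be relaxed to $\psi\le1$ in (21). The dual optimal set in this example is unbounded, and we do not settle the question for bounded dual optimal sets.
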